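\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\newcommand{\question}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}\itshape #1\end{minipage}}\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
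\newtheorem{example}[theorem]{Example}

\title{A Tight Threshold for the Inherent Privacy of\\ Randomly Initialized Zeroth-Order Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order gradient descent (ZO-GD) moves along random directions and usually starts from a random point, so one may hope that its last iterate is differentially private without added noise. \citet{gupta} showed that the privacy loss on convex objectives can nevertheless grow as $T^{4/3}$ in the number of steps $T$, and asked for a matching upper bound. Their bound takes effect only when $\eta LT^{2/3}>n\sigma$, where $\eta$ is the step size, $L$ the Lipschitz constant, $n$ the number of records and $\sigma$ the scale of the Gaussian initialization. Under their hypotheses, we raise the exponent $4/3$ to the optimal value $2$. Our main result is that the worst case over convex losses is governed by a quantity that does not involve $n$, namely $\Lambda=d^{1/4}\eta LT/\sigma$ in dimension $d$. For the Gaussian two-point estimators with a small perturbation radius, and for any fixed $\varepsilon<\infty$ and $\delta<1$, ZO-GD fails to be $(\varepsilon,\delta)$-private once $\Lambda$ exceeds a constant and $T$ is slightly more than logarithmic in $nd$. Conversely, when $n$ is polynomially large, ZO-GD is $(0,O(\Lambda))$-private for every convex Lipschitz loss. Where both bounds apply, the optimal $\delta$ is $\Theta(\min\{1,\Lambda\})$.
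\end{abstract}

\section{Introduction}

Backpropagation accounts for much of the memory needed to fine-tune a large model. Zeroth-order (ZO) methods avoid it by comparing loss values along a random direction, and \citet{malladi} showed that they can fine-tune language models with roughly the memory used for inference.

Fine-tuning data is often sensitive, which led \citet{tang} and \citet{zhang} to design ZO methods with \emph{differential privacy} (DP). Their algorithms add Gaussian noise, and both papers asked whether the random directions could do the job alone. \citet{gupta} gave a negative answer. From a fixed starting point, ZO-GD has no nontrivial privacy guarantee. For a hidden starting point drawn from $\calN(0,\sigma^2I_d)$, their Theorem~4.5 gives a linear loss on $[-D,D]^d$, with $D>\eta L/(2n)$, for which the last iterate is not $(\varepsilon,\delta)$-DP whenever
\begin{equation}\label{eq:old}
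\delta\le\frac1{16C_s}\max\Big\{\frac1{T^{2/3}},\frac{\eta L}{2nD}\Big\},\qquad
\varepsilon\le\min\Big\{\frac{\eta^2L^2T^{4/3}}{8n^2\sigma^2},\frac{D^2}{2\sigma^2}\Big\}+\ln\frac{\sqrt{2\pi}\,\eta L}{64C_sn\sigma}.
\end{equation}
Here $C_s$ is a constant of the oracle, equal to $3$ for the usual two-point estimators.

The range \eqref{eq:old} is empty unless $\eta LT^{2/3}>n\sigma$, and it stops growing at $D^2/(2\sigma^2)$. It is thus compatible with random initialization protecting every sufficiently large dataset. Its authors asked whether an upper bound matches it. We study that problem in the following form.

\question{\textbf{Problem:} For how many steps does a hidden random initialization keep the last iterate of ZO-GD private on convex losses?}

Throughout, let
\[
\Lambda:=d^{1/4}\,\eta LT/\sigma .
\]
Our \textbf{contributions} are the following.
\begin{enumerate}
\item For the oracles and linear losses of \citet{gupta}, we replace $T^{4/3}$ by $T^2$, allow $\delta$ to be a constant, and show that the privacy loss does not saturate on a bounded domain (Theorem~\ref{thm:linear}). The new range contains \eqref{eq:old} for all parameter values, and the exponent $2$ is optimal for this class of oracles.
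\item On smooth convex losses, a large dataset gives almost no protection. For two-point estimators with a small perturbation radius, privacy fails at any fixed $\varepsilon<\infty$ and $\delta<1$ once $\Lambda\gtrsim1$ and $T\gtrsim\ln(nd)\ln\ln(nd)$ (Theorem~\ref{thm:lower}). The condition $\eta LT^{2/3}\gtrsim n\sigma$ is thereby replaced by $\eta LT\gtrsim\sigma d^{-1/4}$. A version without the factor $d^{1/4}$ holds for SPSA at every radius (Theorem~\ref{thm:spsa}).
\item This threshold is tight. If $n$ is polynomially large and the radius is polynomially small, the last iterate is $(0,O(\Lambda))$-DP for every convex Lipschitz loss (Theorem~\ref{thm:upper}). The optimal $\delta$ is then $\Theta(\min\{1,\Lambda\})$, even for $n$ as large as $\exp(cT/\ln T)$ (Corollary~\ref{cor:tight}).
\end{enumerate}

\subsection{Related Work and Existing Results}

\paragraph{Private ZO Optimization.} The estimators studied here go back to \citet{spall} and \citet{nesterov}; see \citet{duchi} for optimal convergence rates. The private variants of \citet{tang} and \citet{zhang} are analyzed by composition. For noisy first-order methods, hiding the intermediate iterates improves on composition \citep{feldman} and can make the privacy loss saturate \citep{altschuler}. \citet{chien} proved a saturating bound for a noisy ZO method. All these guarantees rely on added noise.

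\paragraph{Inherent Privacy.} The closest work is \citet{gupta}, and we know of no later improvement of \eqref{eq:old}. Section~\ref{sec:linear} uses their hard instance. Section~\ref{sec:convex} builds on their observation that ZO noise vanishes on a flat loss. \citet{hyland} studied empirically how much privacy the random seed gives to SGD. On the positive side, \citet{hu} proved privacy for Wishart projections of well-aligned unit vectors. \citet{wang} proved it for a directional-derivative estimator when neighbouring gradients are nondegenerate and close relative to their length. Our upper bound uses a one-step comparison in the same spirit. It does not assume that gradients are nondegenerate, and it covers finite differences and nonsmooth losses. The idea that the shared part of a convex loss can amplify one record, with an effect that does not decay in $n$, appears in the stability lower bounds of \citet{bassily}.

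\paragraph{Gaussian Perimeter.} \citet{ball} proved that convex sets in $\R^d$ have Gaussian perimeter $O(d^{1/4})$, and we use the explicit form of this bound due to \citet{raic}. \citet{nazarov} showed that a random polytope attains this order. Our hard loss is built from his polytope, in a variant with Gaussian normal vectors (see also \citealp{de}).

\section{Problem Setting and Preliminaries}

\paragraph{Notation.} The Euclidean norm is $\norm\cdot$ and its closed unit ball is $\Ball^d$. We write $\{w\}_i$ for a coordinate, $\mathbf e_i$ for a standard basis vector, $\Pi_K$ for projection onto $K$, and $\partial K$ for the boundary of $K$. The standard normal density and distribution function are $\phi$ and $\Phi$. The total variation distance between the laws of $X$ and $Y$ is $\TV(X,Y)$. A function is $\mu$-smooth if its gradient is $\mu$-Lipschitz.

\paragraph{Problem Setting.} A dataset $\calX=(x_1,\dots,x_n)$ defines the objective $\calL(w;\calX)=\frac1n\sum_i\ell(w;x_i)$, where each $\ell(\cdot;x)$ is convex and $L$-Lipschitz on $\R^d$. It is minimized over $\calC=[-D,D]^d$, where $D=\infty$ is allowed. Two datasets are neighbours if they differ in one record.

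\begin{definition}[Differential Privacy \citep{dwork}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Prob[\mathcal A(\calX)\in S]\le e^\varepsilon\,\Prob[\mathcal A(\calX')\in S]+\delta$ for all neighbours $\calX,\calX'$ and all measurable $S$.
\end{definition}

An \emph{attack of power $\gamma$ and level $p$} consists of neighbours $\calX,\calX'$ and a set $S$ with $\Prob[\mathcal A(\calX)\in S]\ge\gamma$ and $\Prob[\mathcal A(\calX')\in S]\le p$. It rules out $(\varepsilon,\delta)$-DP for all $\delta<\gamma-e^\varepsilon p$.

\paragraph{ZO Gradient Descent.} We study Algorithm~\ref{alg}, which releases only its last iterate. Its iterates on $\calX$ and $\calX'$ are denoted by $W_t$ and $W_t'$.

\begin{algorithm}[ht]
\caption{Projected ZO-GD with a hidden random initialization}\label{alg}
Draw $W_0\sim\calN(0,\sigma^2I_d)$\;
\For{$t=1,\dots,T$}{
Draw $U_t\sim\calO(\calL(\cdot;\calX),W_{t-1})$\;
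$W_t\gets\Pi_\calC(W_{t-1}-\eta U_t)$\;}
Release $W_T$\;
\end{algorithm}

\begin{example}
The oracles $SPSA_\xi$ and $FD_\xi$ draw $Z\sim\calN(0,I_d)$ and return $q_f(w,Z)Z$, where, respectively,
\[
q_f(w,Z)=\frac{f(w+\xi Z)-f(w-\xi Z)}{2\xi},\qquad q_f(w,Z)=\frac{f(w+\xi Z)-f(w)}{\xi}.
\]
The case $\xi=0$ means the limit $\xi\downarrow0$, which exists for convex $f$. The mean extension $M_m^{\calO}$ averages $m$ independent draws from $\calO$.
\end{example}

\begin{definition}[\citealp{gupta}]\label{def:ac}
An oracle is $C_s$-anti-concentrated ($C_s$-AC) if some index $i^*$ has the following properties for all $f(w)=g\{w\}_{i^*}$ with $-L\le g\le0$. If $g=0$, every output is almost surely zero. If $g<0$, every output $U$ has $\{U\}_{i^*}<0$ almost surely and $\E\{U\}_{i^*}\le g$. Finally, independent outputs $U_1,\dots,U_N$ at any fixed points satisfy $\E[(\sum_j\{U_j\}_{i^*})^2]\le C_s(\E\sum_j\{U_j\}_{i^*})^2<\infty$.
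\end{definition}

They showed that $SPSA$, $FD$ and their mean extensions are $3$-AC.

\section{Privacy of ZO-GD on Linear Losses}\label{sec:linear}

We first keep the setting of \eqref{eq:old}. Neither the exponent $4/3$ nor the ceiling $D^2/(2\sigma^2)$ can be matched by an upper bound.

\begin{theorem}\label{thm:linear}
Run Algorithm~\ref{alg} with a $C_s$-AC oracle, and put
\[
x=\min\Big\{\frac{\eta LT}{2n\sigma},\frac D\sigma\Big\},\qquad\gamma_T=\frac{T}{T+4(C_s-1)}.
\]
There is an $L$-Lipschitz linear loss for which the output is not $(\varepsilon,\delta)$-DP in either of these cases:
\begin{enumerate}
\item $\delta\le\gamma_T/4$ and $\varepsilon\le x^2/2+\ln(\sqrt{2\pi}\,x\gamma_T/4)$;
\item $\eta L(T-1)\ge4nD$, $\delta\le1/4$ and $\varepsilon\le(T-1)/(8C_s)-\ln4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell(w;v)=-\inner wv$. All records of $\calX$ are zero, and $\calX'$ replaces one of them by $L\mathbf e_{i^*}$. On $\calX$ the output is $\Pi_\calC(W_0)$. On $\calX'$, define $Y_t=\{U_t\}_{i^*}/\E[\{U_t\}_{i^*}\mid W'_{t-1}]$. Given the past, $Y_t$ is positive, has mean $1$, and has second moment at most $C_s$, by Definition~\ref{def:ac} with $N=1$. Before clipping, step $t$ raises coordinate $i^*$ by at least $\eta LY_t/n$.

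Given $W_0'$, the sum $\sum_tY_t$ has mean $T$ and variance at most $(C_s-1)T$. By Cantelli's inequality it exceeds $T/2$ with probability at least $\gamma_T$. Since $\{W'_0\}_{i^*}\ge0$ with probability $1/2$, the set $S=\{w:\{w\}_{i^*}\ge\sigma x\}$ satisfies
\[
\Prob[W_T'\in S]\ge\frac{\gamma_T}2,\qquad\Prob[W_T\in S]=\Phi(-x)<\frac{e^{-x^2/2}}{\sqrt{2\pi}\,x}.
\]
This proves the first case.

For the second, $\E[e^{-uY_t}\mid\text{past}]\le\exp(-u+C_su^2/2)$ for $u\ge0$. Taking $u=1/(2C_s)$ gives
\[
\Prob\Big[\sum_{t=2}^TY_t\le\frac{T-1}2\Big]\le e^{-(T-1)/(8C_s)}.
\]
Outside this event $\{W_T'\}_{i^*}=D$, because $\{W_1'\}_{i^*}\ge-D$. On the other hand, $\Prob[\{W_T\}_{i^*}<D]>1/2$.
\end{proof}

If $D>\eta L/(2n)$, then $x\ge\eta L/(2n\sigma)$. Also $\gamma_T\ge1/(4C_s)$, so the first case contains \eqref{eq:old} for every $T\ge1$. The exponent $2$ cannot be raised for AC oracles and linear losses. Indeed, the exact gradient is a $1$-AC oracle, and for $D=\infty$ it gives a Gaussian mechanism of sensitivity $2\eta LT/n$, for which $\varepsilon=O(x^2+x\sqrt{\ln(1/\delta)})$.

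\section{Privacy of ZO-GD on Convex Losses}\label{sec:convex}

In the attack above, a single record has to push the iterate a distance comparable to $\sigma$. This takes about $n\sigma/(\eta L)$ steps, which suggests the next question.

\question{Does a large dataset delay the loss of privacy in proportion to its size?}

It does not, because a regularizer can remove the randomness of the initialization along one direction at full speed. Let $K=K_0\times\R$, with $K_0\subset\R^{d-1}$ nonempty, closed and convex. For $0<\alpha\le\eta L/2$, $0<\kappa\le1$ and records $x\in\{0,1\}$, define
\begin{equation}\label{eq:loss}
\ell(w;x)=F(w)+\frac L2\,x\,\{w\}_d,\qquad F(w)=\frac1\eta\int_0^{\dist(w,K)}\min\{\alpha,\kappa r\}\,dr .
\end{equation}
This loss is convex. The vector $\eta\nabla F(w)$ is the projection of $\kappa(w-\Pi_Kw)$ onto $\alpha\Ball^d$, so the loss is also $(\kappa/\eta)$-smooth and $(L/\sqrt2)$-Lipschitz. We always take $\calX=(0,\dots,0)$ and $\calX'=(0,\dots,0,1)$.

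On $\calX$, the ZO noise shrinks together with the gradient, and the iterates converge geometrically to $\partial K$. On $\calX'$, the gradient always has norm at least $L/(2n)$, so the noise never dies out. The attack tests whether the output is extremely close to $\partial K$. The simplest choice of $K$ is a hyperplane.

\begin{theorem}\label{thm:spsa}
There is an absolute constant $C$ with the following property. Run Algorithm~\ref{alg} with $SPSA_\xi$, where $\xi\ge0$, $d\ge2$ and $D>\eta L/(2n)$. Let $\beta,p\in(0,1)$, and suppose that
\[
T\ge C\Big(\ln\frac{2T}\beta+\frac\xi{\eta L}\Big)\ln\frac{2nT}p .
\]
Then some convex, $L$-Lipschitz, $(1/\eta)$-smooth loss admits an attack of level $p$ and power
\[
(1-\beta)\,\Prob\big[\,|\{W_0\}_1|\le\eta LT/256\,\big].
\]
This holds for every data-independent law of $W_0$.
\end{theorem}

\begin{proof}
Use \eqref{eq:loss} with $K=\{w:\{w\}_1=0\}$, $\alpha=\eta L/2$ and $1/\kappa=2\ln(4T/\beta)$. Let $V,V'$ be independent and uniform on $[-1,1]$. At a point with first coordinate $y$, we have $\eta\,\partial_1F=\alpha\,\E\sign(y+\alpha V/\kappa)$. Write $z=\{Z\}_1$. Before clipping, a step on $\calX$ therefore maps $y$ to $y-z^2A$, where
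\[
A=\alpha\,\E\sign\big(y+\alpha V/\kappa+\xi|z|V'\big)=\alpha\sign(y)\,\Prob\big[\,|\alpha V/\kappa+\xi|z|V'|\le|y|\,\big].
\]
The variable $\alpha V/\kappa+\xi|z|V'$ is symmetric and unimodal, has density at most $\kappa/(2\alpha)$, and is bounded by $\alpha/\kappa+\xi|z|$. Hence $|A|\le\kappa|y|$. Moreover, $|A|\ge\min\{\alpha,\kappa'|y|\}$ when $|z|\le1$, where $1/\kappa'=1/\kappa+\xi/\alpha$.

With probability at least $1-\beta$, independently of $W_0$, every step has $\kappa z^2\le1$ and at least $T/16$ steps have $1/2\le|z|\le1$. Clipping does not increase $|y|$. On this event, if $|\{W_0\}_1|\le h:=\eta LT/256$, Lemma~\ref{lem:descent} gives
\[
|\{W_T\}_1|\le he^{-\kappa'T/128}\le\rho:=\frac{\eta Lp^2}{16n}.
\]

On $\calX'$, the last step maps $y$ to $y-z^2A-\frac{\eta L}{2n}z\{Z\}_d$ before clipping. Given $y$ and $z$, this is Gaussian with standard deviation $\eta L|z|/(2n)$. It lies in $[-\rho,\rho]$ with probability at most $\min\{1,p^2/(4|z|)\}$, whose mean is at most $p$ by Lemma~\ref{lem:gauss}. Since $\rho<D$, the set $S=\{w:|\{w\}_1|\le\rho\}$ gives the attack.
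\end{proof}

Reaching a hyperplane requires $\eta LT\gtrsim\sigma$. In high dimension there is a better target: we can choose a polytope so that most initializations lie outside it, yet within distance $O(\sigma d^{-1/4})$ of it. This leads to our main lower bound.

\begin{theorem}\label{thm:lower}
For every $\beta\in(0,1)$ there is a constant $C=C(\beta)$ with the following property. Run Algorithm~\ref{alg} with $M_m^{SPSA_\xi}$ or $M_m^{FD_\xi}$, where $m,n\ge1$ and $d\ge2$. Let $p\in(0,1)$, and suppose that
\[
T\ge C\ln(2mT)\ln\frac{2mndT}p,\qquad D\ge\sigma\big(\sqrt{2\ln d}+C\big),\qquad0\le\xi\le\frac{p^3\min\{\eta L,\sigma\}}{Cmnd^3T}.
\]
Then some convex, $L$-Lipschitz, $(1/\eta)$-smooth loss admits an attack of level $p$ and power $(1-\beta)\min\{1,\Lambda/C\}$. In particular, the output is not $(\varepsilon,\delta)$-DP for any
\[
\delta<(1-\beta)\min\{1,\Lambda/C\}-e^\varepsilon p .
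\]
If $D<\infty$, the loss can also be made strongly convex on $\calC$, with a small modulus.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its difficulty is that the polytope has $e^{\Theta(\sqrt d)}$ facets, while a ZO step is about $\sqrt d$ times longer than its useful component. We show that only a bounded number of facets matter along a typical run. The convergence rate is then independent of $d$.

Three observations help to interpret the theorem.
\begin{enumerate}
\item If $\Lambda\ge C$, take $p=\beta e^{-\varepsilon}$. Privacy then fails for every $\delta<1-2\beta$ and every $\varepsilon$ up to $T/(C\ln(2mT))-\ln(2mndT/\beta)$, provided $\xi$ satisfies the stated bound.
\item The condition on $D$ asks for little more than that $W_0$ lie in the cube with high probability.
\item The ZO noise is itself the cause of the leak. For $D=\infty$, exact gradient descent on \eqref{eq:loss} depends on the data only through a shift of the last coordinate, and it is $(0,\eta LT/(n\sigma))$-DP. At $\Lambda=C$, it has $\delta=O(1/(nd^{1/4}))$ on the same loss on which ZO-GD reveals the record.
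\end{enumerate}

It remains to ask whether another loss could do better still.

\question{Is ZO-GD private on every convex loss when $\Lambda$ is small?}

For large datasets the answer is yes.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Run Algorithm~\ref{alg} with $SPSA_\xi$ or $FD_\xi$. Let $\theta\in(0,1]$ and $B=CdT/\theta$, and suppose that
\[
n\ge B^6,\qquad D\ge\sigma\big(\sqrt{2\ln d}+C\ln(2/\theta)\big),\qquad0\le\xi\le\eta LB^{-19}.
\]
Then the output is $(0,\,2\Lambda+\theta)$-DP for every convex $L$-Lipschitz loss.
\end{theorem}

The proof is in Appendix~\ref{app:upper}; we have not optimized the exponents $6$ and $19$. The two sources of randomness protect different regions. Let $K$ be a set of near-minimizers. Deep inside $K$ the gradient is tiny, and the initialization hides the movement. Outside $K$ the gradient is much larger than one record's contribution, and the ZO noise hides that contribution. What remains is the chance of travelling from outside $K$ into it. Since $K$ is convex, the Gaussian perimeter bound limits this chance to $2\Lambda$.

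\begin{corollary}\label{cor:tight}
For $SPSA_\xi$ or $FD_\xi$, let $\delta^*(\varepsilon)$ be the least $\delta$ for which Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP on all convex $L$-Lipschitz losses. Put $\bar\Lambda=\min\{1,\Lambda\}$. There are absolute constants $c,C>0$ such that, if $d\ge2$, $\varepsilon\ge0$ and
\[
n\ge\Big(\frac{CdT}{\bar\Lambda}\Big)^6,\qquad\varepsilon+\ln n\le\frac T{C\ln(2T)},\qquad D\ge C\sigma\ln\frac d{\bar\Lambda},\qquad\xi\le\frac{\min\{\eta L,\sigma\}}{e^{3\varepsilon}n^4},
\]
then $c\bar\Lambda\le\delta^*(\varepsilon)\le3\bar\Lambda$.
\end{corollary}

\begin{proof}
The upper bound is trivial if $\Lambda\ge1$. Otherwise apply Theorem~\ref{thm:upper} with $\theta=\Lambda$, noting that $n^{-4}\le B^{-19}$. For the lower bound, let $C_0\ge1$ be the constant of Theorem~\ref{thm:lower} for $\beta=1/2$, and take $p=e^{-\varepsilon}\bar\Lambda/(4C_0)$. For large $C$ we have $\ln(2ndT/p)\le\varepsilon+2\ln n$ and $p^3/(C_0nd^3T)\ge e^{-3\varepsilon}n^{-2}$. The theorem therefore applies and gives $\delta^*(\varepsilon)\ge\bar\Lambda/(4C_0)$.
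\end{proof}

For example, the hypotheses hold for large $d$ when $T=d$, $\Lambda\ge1/d$, $d^{19}\le n\le e^{\sqrt d}$, $\varepsilon\le\sqrt d$, $D=\infty$ and $\xi$ is small. Throughout this range, neither more data nor a larger $\varepsilon$ improves $\delta^*$ by more than a constant factor.

\section{Conclusion and Open Problems}

In the regime of Corollary~\ref{cor:tight}, a hidden Gaussian initialization protects ZO-GD on convex losses for $\Theta(\sigma/(\eta Ld^{1/4}))$ steps, a number that does not grow with the dataset. The lower bound also covers small datasets, but our matching upper bound does not. We leave three questions.
\begin{enumerate}
\item What is the threshold for small $n$? For $D=\infty$, Lemma~\ref{lem:short} gives $\delta^*(0)\le2d\eta LT/\sigma$ for all $n$ and $\xi$, which differs from Theorem~\ref{thm:lower} only in the power of $d$.
\item How much of the factor $d^{1/4}$ survives when $\xi$ is large, or when the loss has a prescribed modulus of strong convexity?
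\item Does Theorem~\ref{thm:upper} extend to mean estimators and to minibatches?
\end{enumerate}

\appendix

\section{Useful Inequalities}

\begin{lemma}[Gaussian shells]\label{lem:shell}
Let $K$ be a nonempty, proper, closed convex subset of $\R^k$. Let $X$ be Gaussian with any mean and covariance at least $s^2I_k$. For $r>0$,
\[
\Prob[0<\dist(X,K)\le r]\le k^{1/4}r/s,\qquad\Prob[\dist(X,\partial K)\le r]\le2k^{1/4}r/s .
\]
\end{lemma}

This is the theorem of \citet{ball}. The stated form and constant follow from \citet[Proposition~1.1, Theorem~1.2 and Lemma~2.2]{raic}.

\begin{lemma}\label{lem:gauss}
If $Q\sim\chi^2_k$, then $\E e^{uQ}\le e^{2uk}$ for $0\le u\le1/4$, and $\Prob[Q>2k+4y]\le e^{-y}$. If $\zeta\sim\calN(0,1)$ and $x\ge0$, then $\E\min\{1,x/|\zeta|\}\le2\sqrt x$.
\end{lemma}

\begin{proof}
The first two claims follow from $\E e^{uQ}=(1-2u)^{-k/2}$ and Markov's inequality at $u=1/4$. For the last, use $\min\{1,y\}\le\sqrt y$ and $\E|\zeta|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$.
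\end{proof}

\begin{lemma}[Two-phase descent]\label{lem:descent}
Let $h>0$, $\alpha=128h/T$ and $0<\kappa\le1$. Let $r_t,e_t\ge0$ and $\chi_t\in\{0,1\}$ satisfy $r_0\le h$, $\sum_{t=1}^T\chi_t\ge T/16$, and
\[
r_t\le r_{t-1}-\tfrac14\chi_t\min\{\alpha,\kappa r_{t-1}\}+e_t .
\]
Then $r_T\le he^{-\kappa T/128}+\sum_te_t$. If the $\chi_t$ are independent with means at least $1/12$, the condition on their sum fails with probability at most $e^{-T/1152}$.
\end{lemma}

\begin{proof}
The map $r\mapsto r-\frac14\min\{\alpha,\kappa r\}$ is nonnegative, nondecreasing and $1$-Lipschitz on $[0,\infty)$. So $r_T-\sum_te_t$ is at most the result of applying it $\sum_t\chi_t$ times to $h$. At most $T/32$ applications can subtract $\alpha/4=32h/T$. Each of the others, of which there are at least $T/32$, multiplies by $1-\kappa/4$. The last claim is Hoeffding's inequality.
\end{proof}

\section{Proofs of Section~\ref{sec:convex}}

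We assume $\sigma=L=1$ throughout. This loses nothing: replacing $w$ by $w/\sigma$ and $\ell$ by $\ell(\sigma\,\cdot)/(\sigma L)$ turns $(\eta,\xi,D)$ into $(\eta L/\sigma,\xi/\sigma,D/\sigma)$. Thus $\Lambda=d^{1/4}\eta T$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need two properties of Nazarov's polytope. A typical Gaussian point should lie just outside it, and few facets should be near that point.

\begin{lemma}\label{lem:polytope}
For every $\beta\in(0,1)$ there is $H\ge1$ such that the following holds for all $k\ge1$, with $\lambda=k^{1/4}$. There are $b\in\R$ and vectors $v_1,\dots,v_N\in\R^k$ of norm at most $2$ such that, writing
\[
y_j(x)=\lambda(\inner{v_j}x-b),\qquad P=\{x:y_j(x)\le0\text{ for all }j\},
\]
a point $X\sim\calN(0,I_k)$ satisfies, with probability at least $1-\beta$,
\begin{equation}\label{eq:good}
0<\dist(X,P)\le H/\lambda\qquad\text{and}\qquad\sum_je^{2y_j(X)}\le H .
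\end{equation}
\end{lemma}

\begin{proof}
Let $A=\sqrt{8/\beta}$. If $k$ is below a constant $k_0(\beta)$, take $N=1$, $v_1=\mathbf e_1$ and $b=-A$. Then \eqref{eq:good} holds whenever $|\{X\}_1|<A$, for $H$ depending only on $A$ and $k_0$. We may therefore assume that $k$ is large in terms of $\beta$.

Take $b=\lambda$, $Q=e^{A+3}\ln(8/\beta)$ and $N=\lceil Q\lambda/\phi(\lambda)\rceil$. Draw the $v_j$ independently from $\calN(0,I_k/k)$. Put $R^2=\norm X^2/k$. By Chebyshev's inequality, $|R^2-1|\le A/\lambda^2\le1/3$ except with probability $\beta/4$. Given such an $X$, the $y_j=y_j(X)$ are independent with density
\[
f(y)=\frac{\phi(\lambda)}{\lambda R}\exp\Big(\frac{\lambda^2}2\big(1-R^{-2}\big)-\frac y{R^2}-\frac{y^2}{2\lambda^2R^2}\Big).
\]
The first term of the exponent has absolute value at most $A$, and $R^{-2}\in[3/4,3/2]$. Hence
\[
Nf(y)\ge Qe^{-A-3}\ \text{ on }[0,1],\qquad Nf(y)\le4Qe^{A-y/R^2}\ \text{ on }\R .
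\]
By the first bound, some $y_j$ is positive except with probability $\beta/8$. By the second, $\Sigma=\sum_j\min\{e^{2y_j},e^{y_j/2}\}$ has mean at most $24Qe^A$. So $\Sigma\le H_1:=192Qe^A/\beta$ except with probability $\beta/8$, and then
\[
\sum_je^{2y_j}\le\Sigma+\Sigma^4\le H_2:=H_1+H_1^4 .
\]

The total failure probability is at most $\beta/2$. Thus, with probability at least $1/2$ over the $v_j$, the event $\{X\notin P,\ \sum_je^{2y_j}\le H_2\}$ has probability at least $1-\beta$ over $X$. Let $\omega=1/(32H_2^2)$. By Bernstein's inequality,
\[
|\inner{v_i}{v_j}-\mathbf 1_{i=j}|\le\omega\quad\text{for all }i,j
\]
except with probability $2N^2e^{-c\omega^2k}$, for an absolute $c>0$. This is below $1/2$ for large $k$, since $\ln N=O_\beta(\sqrt k)$. Fix vectors with both properties.

It remains to bound the distance when $\sum_je^{2y_j}\le H_2$. The set $V=\{j:y_j>-1\}$ has at most $8H_2$ elements, and every $y_j$ is at most $H_2$. The point $X'=X-(2H_2/\lambda)\sum_{j\in V}v_j$ satisfies, for every $i$,
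\[
y_i(X')\le y_i-2H_2\mathbf 1_{i\in V}+2H_2|V|\omega\le y_i-2H_2\mathbf 1_{i\in V}+\tfrac12\le0 .
\]
Hence $X'\in P$ and $\dist(X,P)\le32H_2^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the theorem for $\beta<1/7$ with $1-7\beta$ in place of $1-\beta$.

\paragraph{The instance.} Apply Lemma~\ref{lem:polytope} with $k=d-1$. Give each $v_j$ a last coordinate equal to zero, so that $P$ becomes a cylinder in $\R^d$. With probability at least $1-2\beta$, the point $W_0$ satisfies \eqref{eq:good} and $\norm{W_0}_\infty\le\sqrt{2\ln(2d/\beta)}$.

Let $h=\min\{\eta T/256,H/\lambda\}$, and cover $(0,H/\lambda]$ by $\lceil H/(\lambda h)\rceil$ intervals of length $h$. For some $s\in[0,H/\lambda]$, the event $G$ that $W_0$ satisfies the conditions above and $s<\dist(W_0,P)\le s+h$ has
\begin{equation}\label{eq:G}
\Prob[G]\ge\frac{1-2\beta}{\lceil H/(\lambda h)\rceil}\ge(1-2\beta)\min\Big\{1,\frac\Lambda{1024H}\Big\}.
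\end{equation}
Define constants $Y$ and $M$, depending only on $\beta$, by $e^{2Y}=He^{2080H}/\beta$ and $M=He^{2Y}$. We use the loss \eqref{eq:loss} with
\[
K=\{w:\dist(w,P)\le s\},\qquad\alpha=\frac{128h}T\le\frac\eta2,\qquad\kappa=\frac1{4M+8\ln(mT/\beta)}.
\]
The test is
\[
S=\{w\in\operatorname{int}\calC:\dist(w,\partial K)\le\rho\},\qquad\rho=\frac{p^2\min\{\eta,1\}}{128mnd}.
\]

Let $Z_{t,1},\dots,Z_{t,m}$ be the directions of step $t$. Call the unprojected step that uses these directions with $\xi=0$ the \emph{ideal step}. By smoothness, on either dataset, the actual unprojected step differs from the ideal step by at most $e_t=\frac{\kappa\xi}{2m}\sum_i\norm{Z_{t,i}}^3$. We have $\E e_t\le\xi d^{3/2}$ and $h\le HT\min\{\eta,1\}$. So, for large $C$, the hypotheses give
\begin{equation}\label{eq:small}
\E e_t<\frac{\beta p\rho}{2T},\qquad he^{-\kappa T/128}\le\frac\rho2,\qquad T\ge4096H,\qquad e^{-T/1152}\le\beta .
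\end{equation}

\paragraph{Bounding $\Prob[W_T'\in S]$.} Let $g=\nabla\calL(W'_{T-1};\calX')$. It has the form $(\bar g,1/(2n))$ with $\bar g\in\R^k$. Condition on $W'_{T-1}$, on $Z_{T,2},\dots,Z_{T,m}$, and on the standard normal variable $\zeta=\inner g{Z_{T,1}}/\norm g$. The first $k$ coordinates of the endpoint of the ideal last step are then Gaussian with covariance
\[
\Big(\frac{\eta\zeta}m\Big)^2\big(\norm g^2I_k-\bar g\bar g^\top\big)\succeq\Big(\frac{\eta\zeta}{2mn}\Big)^2I_k .
\]
By Lemma~\ref{lem:shell}, this endpoint is within $2\rho$ of $\partial K$ with conditional probability at most $8\rho d^{1/4}mn/(\eta|\zeta|)\le p^2/(16|\zeta|)$. By Lemma~\ref{lem:gauss}, the unconditional probability is at most $p/2$. If $W_T'\in S$, the last projection was inactive, so either this event occurred or $e_T>\rho$. Markov's inequality and \eqref{eq:small} give $\Prob[W_T'\in S]\le p$.

\paragraph{Bounding $\Prob[W_T\in S]$.} Fix an initialization in $G$. We analyze the run on $\calX$ without projections and check that it stays inside the cube. Let $J=\{j:y_j(W_0)\ge-Y\}$ index the nearby facets. By \eqref{eq:good},
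\[
|J|\le M,\qquad\sum_{j\notin J}e^{4y_j(W_0)}\le He^{-2Y}.
\]
Define $P_J$ and $K_J$ like $P$ and $K$, using only the constraints in $J$. Let $\Pi_J$ be the orthogonal projection onto the span of $\{v_j:j\in J\}$.

Put $r_t=\dist(W_t,K)$ and $a_t=\min\{\alpha,\kappa r_{t-1}\}$. Let $\nu_t=(W_{t-1}-\Pi_KW_{t-1})/r_{t-1}$, with $\nu_t=\mathbf e_1$ if $r_{t-1}=0$. Since $\nu_t$ is determined by the past, the variables $\zeta_{t,i}=\inner{\nu_t}{Z_{t,i}}$ are independent standard normals. The ideal step ends at
\[
\widetilde W_t=\frac1m\sum_i\widetilde W_{t,i},\qquad\widetilde W_{t,i}=W_{t-1}-a_t\zeta_{t,i}Z_{t,i}.
\]

For a fixed $v$ with $\norm v\le2$, the ideal steps change $\inner v\cdot$ by a total of at most
\[
R(v)=\frac\alpha m\sum_{t,i}|\zeta_{t,i}\inner v{Z_{t,i}}|\le\frac\alpha m(Q+Q'),
\]
where $Q$ and $Q'$ each have law $\chi^2_{mT}$. We have $\lambda\alpha T\le128H$, and hence $8\lambda\alpha\le1/4$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss} give
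\begin{equation}\label{eq:mgf}
\E e^{4\lambda R(v)}\le e^{16\lambda\alpha T}\le e^{2048H}.
\end{equation}
Each of the following events fails with probability at most $\beta$.
\begin{enumerate}[(a)]
\item $\sum_te_t\le\rho/2$. This follows from \eqref{eq:small}.
\item $\norm{\Pi_JZ_{t,i}}^2\le1/(2\kappa)$ for all $t,i$. This follows from Lemma~\ref{lem:gauss} and a union bound.
\item $y_j(W_0)+\lambda R(v_j)\le-8H$ for all $j\notin J$. By \eqref{eq:mgf}, the failure probability is at most $e^{2080H}\sum_{j\notin J}e^{4y_j(W_0)}\le\beta$.
\item $R(\mathbf e_i)\le1+512H+\ln(1/\beta)$ for all $i\le d$. This follows from \eqref{eq:mgf}, $\lambda\ge1$ and $d\le e^{4\lambda}$.
\item At least $T/16$ steps have $\frac1m\sum_i\zeta_{t,i}^2\ge1/2$. Each step does so with probability at least $1/12$ by the Paley--Zygmund inequality, so Lemma~\ref{lem:descent} applies.
\end{enumerate}
Assume all five. By (a), (d) and the hypothesis on $D$, the run stays in the interior of $\calC$. It therefore coincides with the projected run.

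We show by induction that $\dist(W_t,K_J)\le h+\sum_{u\le t}e_u$. This holds at $t=0$ because $K\subseteq K_J$. Suppose it holds at $t$. Since $\rho\le1/\lambda$, we get $\dist(W_t,P_J)\le s+h+\rho\le3H/\lambda$. For $j\notin J$, (a) and (c) give $y_j(W_t)\le-7H$. As $y_j$ is $2\lambda$-Lipschitz, $\Pi_{P_J}W_t$ satisfies constraint $j$ as well. Hence $\Pi_{P_J}W_t=\Pi_PW_t$. It follows that $r_t=\dist(W_t,K_J)$. If $r_t>0$, it also follows that $\nu_{t+1}$ is the gradient of $\dist(\cdot,K_J)$ at $W_t$ and lies in the range of $\Pi_J$.

Now let $t<T$, and abbreviate $a=a_{t+1}$, $\zeta_i=\zeta_{t+1,i}$ and $Z_i=Z_{t+1,i}$. By (b),
\[
a\zeta_i^2\le a\norm{\Pi_JZ_i}^2\le r_t/2 .
\]
The function $\dist(\cdot,K_J)^2$ is $2$-smooth and depends on $w$ only through $\Pi_Jw$. Therefore
\[
\dist(\widetilde W_{t+1,i},K_J)^2\le r_t^2-2r_ta\zeta_i^2+a^2\zeta_i^2\norm{\Pi_JZ_i}^2\le\big(r_t-a\zeta_i^2/2\big)^2 .
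\]
Convexity of the distance gives
\begin{equation}\label{eq:rec}
\dist(W_{t+1},K_J)\le r_t-\frac a{2m}\sum_i\zeta_i^2+e_{t+1},
\end{equation}
which completes the induction. The left side of \eqref{eq:rec} thus equals $r_{t+1}$. By (a), (e), Lemma~\ref{lem:descent} and \eqref{eq:small}, we conclude that $r_T\le\rho$.

The run also cannot go deep into $K$. If $W_t\notin K$, then $\inner{\nu_{t+1}}{\widetilde W_{t+1}-\Pi_KW_t}\ge r_t/2>0$, so $\widetilde W_{t+1}\notin K$. If $W_t\in K$, then $\widetilde W_{t+1}=W_t$. Since $W_0\notin K$, we obtain $\dist(W_T,\R^d\setminus K)\le\sum_te_t\le\rho$. Hence $W_T\in S$. This proves $\Prob[W_T\in S]\ge(1-5\beta)\Prob[G]$, and \eqref{eq:G} gives the stated power.

\paragraph{Strong convexity.} Add $\mu\sqrt{1+\norm w^2}$ to the loss, keeping the definition of the ideal step unchanged. This term is convex, $\mu$-Lipschitz, $\mu$-smooth, and strongly convex on bounded sets. It increases $e_t$ by at most $\frac{\eta\mu}m\sum_i\norm{Z_{t,i}}^2$. For small $\mu>0$, the loss remains $1$-Lipschitz and $(1/\eta)$-smooth and \eqref{eq:small} still holds, so the same proof applies.
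\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We start with three total variation bounds. The first measures what the initialization hides. The other two describe the ZO noise.

\begin{lemma}\label{lem:short}
Run Algorithm~\ref{alg} with $D=\infty$ and $SPSA_\xi$ or $FD_\xi$, for any $\xi\ge0$, on a convex $G$-Lipschitz objective. Then $\TV(W_T,W_0)\le d\eta GT$.
\end{lemma}

\begin{proof}
The triangle and data processing inequalities give $\TV(W_T,W_0)\le T\cdot\TV(W_1,W_0)$. Condition on $Z$ and on the component of $W_0$ orthogonal to $Z$. The remaining coordinate $X\sim\calN(0,1)$ is mapped to $\Psi(X)=X-\psi(X)$. Here $|\psi|\le h:=\eta G\norm Z^2$, and $\psi$ is nondecreasing by convexity.

If $\xi>0$, then $\Psi$ is Lipschitz, $\Psi'\le1$ almost everywhere, and $\Psi(\pm\infty)=\pm\infty$. For every continuous $\varphi:\R\to[0,1]$, substitution gives
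\begin{align*}
\E\varphi(X)&=\int\varphi(\Psi)\,\phi(\Psi)\,\Psi'\le\int\varphi(\Psi)\,\phi(\Psi)\\
&\le\E\varphi(\Psi(X))+\int\Big(\max_{|y-x|\le h}\phi(y)-\phi(x)\Big)dx=\E\varphi(\Psi(X))+2h\phi(0).
\end{align*}
The resulting inequality extends to $\xi=0$ by dominated convergence. So the conditional distance is at most $h$, and $\E h=d\eta G$.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $Q\sim\chi_d^2$. Suppose that $\psi(0)=0$ and that $y\mapsto\psi(y)-y$ is $\epsilon$-Lipschitz on $[0,\infty)$, with $\epsilon\le1/2$. Then $\TV(\psi(Q),Q)\le4d\epsilon$.
\end{lemma}

\begin{proof}
Let $p(y)\propto y^{d/2-1}e^{-y/2}$ be the density of $Q$. The map $\psi$ is a bi-Lipschitz bijection of $[0,\infty)$, and $\psi^{-1}(Q)$ has density $p(\psi)\psi'$. Since $(1-x)_+\le|\ln x|$,
\[
\TV(\psi(Q),Q)=\TV(Q,\psi^{-1}(Q))\le\E\Big|\ln\frac{p(\psi(Q))\psi'(Q)}{p(Q)}\Big|\le\epsilon\Big(|d-2|+\frac d2+2\Big)\le4d\epsilon.\qedhere
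\]
\end{proof}

\begin{lemma}\label{lem:shift}
If $Z\sim\calN(0,I_d)$ and $Y=\{Z\}_1Z$, then $\TV(Y,Y+v)\le4\sqrt{d\norm v}$ for all $v\in\R^d$.
\end{lemma}

\begin{proof}
We may assume that $\tau:=d\norm v\in(0,1]$. The density of $Y$ on $(0,\infty)\times\R^{d-1}$ is
\[
p(y,z)=(2\pi y)^{-d/2}\exp\big(-y/2-\norm z^2/(2y)\big).
\]
Its first marginal is $\chi_1^2$, and given $y$ the vector $z$ has law $\calN(0,yI_{d-1})$. Hence
\[
\E\big[\norm{\nabla\ln p}\mid y\big]\le\frac dy+\frac12+\sqrt{\frac dy}\le1+\frac{3d}{2y}.
\]
Also $\Prob[y\le2\tau]\le1.2\sqrt\tau$ and $\E[y^{-1}\mathbf 1_{y\ge\tau}]\le0.8/\sqrt\tau$. The function $\tilde p=\min\{1,(y/\tau-1)_+\}\,p$, extended by zero, is Lipschitz on $\R^d$. It satisfies $\int|p-\tilde p|\le1.2\sqrt\tau$ and
\[
\int\norm{\nabla\tilde p}\le\frac{1.2}{\sqrt\tau}+1+\frac{1.2d}{\sqrt\tau}\le\frac{4d}{\sqrt\tau}.
\]
Thus $\TV(Y,Y+v)\le1.2\sqrt\tau+2d\norm v/\sqrt\tau\le4\sqrt\tau$.
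\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\Lambda\le1$, so that $\eta T\le d^{-1/4}$. Constants in $O(\cdot)$ are absolute. Let $f_0=\calL(\cdot;\calX)$ and $f_1=\calL(\cdot;\calX')$. Their difference is $(2/n)$-Lipschitz. Define the convex sets
\[
\Omega=\calC\cap B\Ball^d,\qquad K=\big\{w\in\Omega:f_0(w)\le\min\nolimits_\Omega f_0+2B^{-3}\big\},\qquad K_r=\{w:w+r\Ball^d\subseteq K\}.
\]
Let $g$ be a subgradient of $f_0$ at $w$. If $w\in\Omega\setminus K$, comparison with a minimizer over $\Omega$ gives $2B\norm g>2B^{-3}$. If $w\in K_{1/B}$, moving a distance $1/B$ along $g$ gives $\norm g/B\le2B^{-3}$. Therefore
\begin{equation}\label{eq:grad}
\norm g\ge B^{-4}\ \text{ on }\Omega\setminus K,\qquad\norm g\le2B^{-2}\ \text{ on }K_{1/B}.
\end{equation}

Start both runs from the same $W_0$ and fix a measurable set $S$. We split $\Prob[W_T\in S]-\Prob[W_T'\in S]$ into three contributions, according to the position of $W_0$. Write $I=K_{2/B}$.

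\paragraph{Case 1: $W_0\in K\setminus I$.} By Lemma~\ref{lem:shell}, this has probability at most $4d^{1/4}/B$.

\paragraph{Case 2: $W_0\in I$.} Assume $I\ne\emptyset$ and let $f\in\{f_0,f_1\}$. By \eqref{eq:grad}, the subgradients of $f$ on $K_{1/B}$ have norm at most $G:=4B^{-2}$. So $\hat f(w)=\inf_v\{f(v)+G\norm{w-v}\}$ is convex, is $G$-Lipschitz, and equals $f$ on $K_{1/B}$. Let $\widehat W_t$ be the unprojected run on $\hat f$ with the same directions. By Markov's inequality, the event
\[
E=\Big\{\sum_t\big(\eta G\norm{Z_t}^2+\xi\norm{Z_t}\big)<1/B\Big\}
\]
fails with probability $O(dT/B)$. On $E$, all iterates and query points of this run are at distance less than $1/B$ from $W_0$. If also $W_0\in I$, they lie in the interior of $K_{1/B}\subseteq\calC$, and the run agrees with the projected run on $f$.

Consequently, for $f=f_0$, the events $\{W_T\in S,\,W_0\in I\}$ and $\{\widehat W_T\in S\cap I\}$ agree unless $E$ fails or $\dist(W_0,\partial I)\le1/B$. Lemmas~\ref{lem:shell} and~\ref{lem:short} yield
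\[
\big|\Prob[W_T\in S,\,W_0\in I]-\Prob[W_0\in S\cap I]\big|\le\Prob[E^c]+2d^{1/4}/B+d\eta GT=O(dT/B).
\]
The same holds for $W_T'$, so this case contributes $O(dT/B)$.

\paragraph{Case 3: $W_0\notin K$.} Let $g(w)$ be the subgradient of $f_0$ of least norm. We compare both runs with the reference process
\[
V_0=W_0,\qquad V_t=V_{t-1}-\eta\inner{g(V_{t-1})}{Z_t}Z_t .
\]
Let $\tau$ be the first time $t\ge0$ with $V_t\notin\Omega\setminus K$.

We first bound $\Prob[W_0\notin K,\,\tau\le T]$. Let $\zeta_t$ be the component of $Z_t$ along $g(V_{t-1})$, or along $\mathbf e_1$ if that subgradient is zero. For a unit vector $\nu$ determined by $W_0$,
\begin{equation}\label{eq:move}
\max_{t\le T}|\inner\nu{V_t-V_0}|\le\eta\max\{Q,Q_\nu\},\qquad Q=\sum_t\zeta_t^2,\quad Q_\nu=\sum_t\inner\nu{Z_t}^2 .
\end{equation}
Each of $Q$ and $Q_\nu$ has law $\chi_T^2$ given $W_0$, so each is independent of $W_0$. Take $\nu$ along $W_0-\Pi_KW_0$. If the process starts outside $K$ and reaches it, then $0<\dist(W_0,K)\le\eta\max\{Q,Q_\nu\}$. By a union bound and Lemma~\ref{lem:shell}, this has probability at most $2d^{1/4}\eta T=2\Lambda$.

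The process could also leave $\Omega$. Since $\E\max_{t\le T}\norm{V_t}\le\sqrt d\,(1+\eta T)$, it visits the complement of $B\Ball^d$ with probability at most $2\sqrt d/B$. Except with probability $\theta/2$, we have $\norm{W_0}_\infty\le\sqrt{2\ln(8d/\theta)}$, and $Q,Q_{\mathbf e_1},\dots,Q_{\mathbf e_d}$ are all at most $2T+4\ln(8d/\theta)$. In that event, \eqref{eq:move} and $\eta T\le d^{-1/4}$ give $\max_t\norm{V_t}_\infty\le\sqrt{2\ln d}+O(\ln(2/\theta))\le D$. Hence
\begin{equation}\label{eq:tau}
\Prob[W_0\notin K,\,\tau\le T]\le2\Lambda+\theta/2+2\sqrt d/B .
\end{equation}

Next we compare single steps. For $f\in\{f_0,f_1\}$, let $\Delta_f(w)=\TV\big(q_f(w,Z)Z,\ \inner{g(w)}ZZ\big)$. We claim that
\begin{equation}\label{eq:step}
\E\big[\mathbf 1_{\tau>t}\,\Delta_f(V_t)\big]=O(d/B)\qquad(0\le t<T).
\end{equation}
Write $Z=ru$, where $u$ is uniform on the unit sphere and $r^2\sim\chi_d^2$ is independent of $u$. Let $s=\eta B^{-18}$, so that $\xi B\le s$. With $\partial_u$ denoting the one-sided directional derivative, put
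\[
a=\inner{g(w)}u,\qquad\osc(w,u)=\partial_uf_0(w+su)-\partial_uf_0(w-su)\ge0 .
\]
Call $(w,u)$ \emph{regular} if $|a|\ge B^{-5}$ and $\osc(w,u)\le B^{-6}$.

For a regular pair, convexity and $n\ge B^6$ imply that $x\mapsto f(w+xu)-ax$ is $3B^{-6}$-Lipschitz on $[-s,s]$. For both estimators, $b(r)=q_f(w,ru)-ar$ therefore vanishes at $0$ and is $3B^{-6}$-Lipschitz on $[0,B]$. When $r\le B$, the oracle returns $a\psi(r^2)u$, where
\[
\psi(y)=y+\sqrt y\,b(\sqrt y)/a .
\]
The function $\psi(y)-y$ is $(3/B)$-Lipschitz on $[0,B^2]$, and we extend it by a constant beyond $B^2$. The reference output is $ar^2u$. By Lemma~\ref{lem:radial}, the distance between the two outputs given $u$ is at most $12d/B+\Prob[r>B]\le13d/B$.

It remains to bound the probability that $\tau>t$ and $(V_t,u)$ is not regular, for an independent $u$. By \eqref{eq:grad}, the condition on $a$ fails with probability at most $\Prob[|\{u\}_1|<1/B]=O(\sqrt d/B)$. For the oscillation, suppose $t\ge1$, and condition on $u$ and on a history up to time $t-1$ with $\tau>t-1$. Then $V_t$ is a rotated and translated copy of the vector $Y$ of Lemma~\ref{lem:shift}, scaled by at least $\eta B^{-4}$. Since $|\partial_uf_0|\le1$, under this conditioning
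\[
\E\osc(V_t,u)\le2\TV(V_t+su,\,V_t-su)\le8\sqrt{2dsB^4/\eta}=8\sqrt{2d}\,B^{-7}.
\]
For $t=0$, the vector $V_0$ is standard Gaussian and the same expectation is at most $2s\le2B^{-18}$. By Markov's inequality, the condition on $\osc$ fails with probability $O(\sqrt d/B)$. This proves \eqref{eq:step}.

Finally, couple each of the two runs with the same process $V$, using a maximal coupling of the oracle outputs for as long as that run agrees with $V$. If $\tau>T$ and no coupling fails, then no projection is active and $W_T=V_T=W_T'$. By \eqref{eq:tau} and \eqref{eq:step}, this case contributes at most $2\Lambda+\theta/2+O(dT/B)$.

Adding the three cases gives $|\Prob[W_T\in S]-\Prob[W_T'\in S]|\le2\Lambda+\theta/2+O(dT/B)$. For large $C$, this is at most $2\Lambda+\theta$.
\end{proof}

\end{document}
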